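# A short proof of the size bounds for AND/OR search spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Dechter and Mateescu on AND/OR search spaces. For a graphical model with $n$ variables and domains of size at most $k$, the context minimal AND/OR graph of a pseudo tree of induced width $w$ is equivalent to the model and has at most $nk^{w}$ OR nodes. The exponent can be replaced by the treewidth for a suitable pseudo tree, and by the pathwidth for a suitable chain. All three bounds follow from one lemma about a known normal form of tree decompositions. The same lemma gives pseudo trees of depth at most $(w^*+1)\log_2 n$, where $w^*$ is the treewidth. We also show that the commonly quoted depth bound $w^*\log_2 n$ fails for treewidth 2.

*Keywords:* AND/OR search; Graphical models; Pseudo trees; Treewidth; Pathwidth

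## 1. Introduction

A graphical model, such as a constraint network or a Bayesian network, describes a function of many variables as a combination of local functions. Inference algorithms answer queries about it by working along a tree decomposition. Search algorithms assign one variable at a time. Dechter and Mateescu [1] showed that search matches the worst case guarantees of inference if it solves independent subproblems separately and merges repeated ones. Their main theorem (Theorem 65 and Corollary 68 of [1]) bounds the resulting AND/OR search graph exponentially in the treewidth, and the ordinary OR search graph exponentially in the pathwidth.

In this paper we prove that theorem from one observation. If each cluster of a rooted tree decomposition contains exactly one variable that its parent lacks, we can name the cluster after that variable. The decomposition tree is then itself a pseudo tree, and each cluster holds everything that search needs to remember at that node. Induced graphs already have this form. Tree and path decompositions acquire it when their new variables are listed one at a time. The proof of the main theorem uses no outside result.

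The ingredients have a long history. Pseudo trees are due to Freuder and Quinn [2], and their depth was related to treewidth in [3,4]. Caching by context appears in Recursive Conditioning [5], and search along a tree decomposition in [6]. Closest to this paper are the d-trees of Olteanu and Závodný [7] and the separation forests of Bojańczyk and Pilipczuk [8], where the normal form already appears. Our contribution is to let it carry the whole theorem, so that the induced width, treewidth and pathwidth bounds no longer need separate graph-theoretic results.

Section 2 fixes the notation and Section 3 presents the lemma. Section 4 applies it to search trees, and Section 5, which contains the main theorem, to search graphs. Section 6 derives the cost of reasoning. Section 7 compares the proof with earlier ones and Section 8 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

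**Notations.** $V$ is a set of $n\ge 1$ variables with domains of size at most $k$, where $k\ge2$. The restriction of an assignment $a$ to a set $U$ is $a[U]$. In a rooted tree $T$, we write $Z\preceq X$ if $Z$ lies on the path from the root to $X$. If also $Z\ne X$, we write $Z\prec X$ and call $Z$ an *ancestor* of $X$. We put $T_X=\{Y: X\preceq Y\}$. Depth counts arcs, and logarithms are binary.

**Definition 1** *(graphical model).* A *graphical model* is a family of $r$ functions, each defined on a nonempty subset of $V$, its *scope*. The values lie in a commutative monoid with operation $\otimes$. The monoid may have an absorbing element $0$, which marks inconsistency and is never a combination of nonzero values. The *cost* of a full assignment $x$ is $c(x)=\bigotimes_f f(x)$, and $x$ is a *solution* if no function is $0$ at $x$. The *primal graph* $G$ joins two variables when they share a scope.

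**Definition 2** *(treewidth, pathwidth).* A *tree decomposition* of $G$ is a tree of subsets of $V$, called *clusters*, such that every edge lies in a cluster and the clusters containing any given variable form a nonempty subtree. Its *width* is the largest cluster size minus one. The least width is the *treewidth* $w^*$. The least width when the tree is a path is the *pathwidth* $pw^*$.

**Definition 3** *(pseudo tree, context).* A *pseudo tree* of $G$ is a rooted tree $T$ on $V$ in which any two variables adjacent in $G$ are comparable under $\preceq$. It is a *chain* if all variables are comparable. The *context* of $X$ is

$$ctx(X)=\{Z\prec X : Z \text{ is adjacent in } G \text{ to some } Y\succeq X\}.$$

**Definition 4** *(induced width of a pseudo tree).* Add the arcs of $T$ to $G$, and list the variables in a depth-first preorder of $T$. Going from last to first, make the earlier neighbors of each variable pairwise adjacent. The result is the *induced graph*. The largest number of earlier neighbors of a variable in it is the *induced width* $w_T$.

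## 3. Tree decompositions as pseudo trees

**Definition 5** *(stepwise decomposition).* A *stepwise decomposition* of $G$ is a rooted tree $T$ on $V$, with a cluster $\chi(X)\subseteq V$ containing $X$ at each node $X$, such that:

(i) every edge of $G$ lies in a cluster;

(ii) $\chi(Y)-\{Y\}$ is contained in the cluster of the parent of $Y$, and is empty if $Y$ is the root.

Its *width* is $\max_X|\chi(X)|-1$.

The definition does not assume that $T$ is a pseudo tree. This comes out of the same argument that bounds the contexts.

**Lemma 6** *(clusters contain contexts).* *If $(T,\chi)$ is a stepwise decomposition of $G$, then $T$ is a pseudo tree of $G$, and $ctx(X)\subseteq\chi(X)-\{X\}$ for every $X$.*

**Proposition 7** *(existence).*

(1) *Every pseudo tree $T$ carries a stepwise decomposition of width $w_T$.*

(2) *$G$ has a stepwise decomposition of width at most $w^*$, and one on a chain of width at most $pw^*$.*

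**Example 8.** Take the cycle $1,2,3,4$ and a vertex $5$ adjacent to $2$ and $3$. One tree decomposition has the root $\{1,2,3\}$, with children $\{1,3,4\}$ and $\{2,3,5\}$. Replace the root by the chain $\{1\},\{1,2\},\{1,2,3\}$, and name each cluster after its new variable. This gives the pseudo tree $1\to2\to3$, with $4$ and $5$ as children of $3$. The contexts of $3,4,5$ are $\{1,2\},\{1,3\},\{2,3\}$.

## 4. AND/OR search trees

Fix a pseudo tree $T$. The variables of a scope are pairwise comparable, so one of them is deepest and the others are its ancestors. The *bucket* $B(X)$ consists of the functions whose deepest variable is $X$. Each function is in exactly one bucket.

**Definition 9** *(AND/OR search tree).* The OR nodes of the *search tree* $S_T$ are pairs $(X,a)$, labeled $X$, where $a$ assigns the ancestors of $X$. The tree grows from the root of $T$ and the empty assignment by two rules.

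1. The node $(X,a)$ has an AND child, labeled $\langle X,x\rangle$, for each value $x$ such that no $f\in B(X)$ is $0$ at $(a,x)$. The arc to it has weight $\bigotimes_{f\in B(X)}f(a,x)$.
2. That AND node has an OR child $(Y,(a,x))$ for each child $Y$ of $X$ in $T$.

A *solution subtree* contains the root, one child of each of its OR nodes, and all children of each of its AND nodes. Its *weight* is the combination of its arc weights. When $T$ is a chain, $S_T$ is the ordinary OR search tree.

**Proposition 10** *(correctness).* *The solution subtrees of $S_T$ correspond one-to-one to the solutions, and the weight of each is the cost of its solution.*

**Theorem 11** *(size of search trees).* *If $T$ has depth $m$ and $l$ leaves, then $S_T$ has at most $2lk^m$ OR nodes. Some pseudo tree has $m\le(w^*+1)\log n$.*

Proposition 37 and Theorem 38 of [1] state the depth bound as $w^*\log n$ and the resulting size as $O(nk^{w^*\log n})$. The conclusions of [1] state the depth as $O(w^*\log n)$. The next result shows that the first two statements cannot be taken literally. Nothing else in this paper depends on it.

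**Proposition 12** *(the coefficient $w^*$ is too small).* *For every $j\ge0$ there is a graph of treewidth $2$, with fewer than $6\cdot5^j$ vertices, all of whose pseudo trees have depth at least $5j$.*

Since $2\log5<5$, this depth exceeds $2\log n$ for large $j$. With domains of size $k=128$ and no zero entries, every search tree on these graphs has at least $2^{35j}$ OR nodes. In contrast, $nk^{2\log n}=n^{15}=O(5^{15j})$, and $5^{15}<2^{35}$.

## 5. AND/OR search graphs

Each node of $S_T$ roots a weighted subtree. The weights of the solution subtrees starting at the node define a function of the variables assigned below it, the *subproblem* of the node.

**Definition 13** *(minimal graphs).* To *identify* a class of nodes is to keep one of them, redirect to it the arcs entering the others, and discard what becomes unreachable. Starting from $S_T$:

- the *context minimal* graph identifies the OR nodes $(X,a)$ with the same $X$ and the same $a[ctx(X)]$;
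- the *merge minimal* graph identifies equally labeled nodes that root identical weighted subtrees;
- the *unify minimal* graph identifies equally labeled nodes that have the same subproblem.

**Theorem 14** *(main theorem; Dechter and Mateescu [1]).* *Consider a graphical model with $n$ variables and domains of size at most $k$.*

(1) *For every pseudo tree $T$, the context minimal graph unfolds to $S_T$, and so represents exactly the solutions and their costs.*

(2) *For every pseudo tree $T$, each of the three minimal graphs has at most $nk^{w_T}$ OR nodes.*

(3) *For some pseudo tree, each has at most $nk^{w^*}$ OR nodes. For some chain, each has at most $nk^{pw^*}$ OR nodes.*

*In each case the total number of nodes and arcs is $O(nk^{w+1})$, where $w$ is the exponent shown.*

For fixed $k$, the total is the $O(nk^w)$ stated in [1]. When $k$ varies, the extra factor in the total is necessary: a single function of $w+1$ variables with distinct nonzero entries produces $k^{w+1}$ distinct arc weights. The exponents in (3) are also best possible, on every graph.

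**Proposition 15** *(tightness).* *For every graph $G$ and every $k\ge2$, some model with primal graph $G$ and domains of size $k$ has the following property. For every pseudo tree $T$, some variable labels at least $k^{w^*}$ OR nodes of $S_T$ with pairwise different subproblems. If $T$ is a chain, the same holds with $k^{pw^*}$.*

## 6. Solving reasoning problems

Suppose that the values form a commutative semiring with addition $\oplus$, multiplication $\otimes$ and zero $0$. Consistency, solution counting, the probability of evidence and the optimal cost are all instances of $\bigoplus_x c(x)$. We count table accesses and semiring operations as single steps.

**Corollary 16** *(complexity).* *Given a pseudo tree of depth $m$ whose contexts have size at most $w$, depth-first search computes $\bigoplus_x c(x)$:*

(1) *in $O((n+r)k^{m+1})$ steps, storing $O(n)$ values, without caching;*

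(2) *in $O((n+r)k^{w+1})$ steps, storing $O(nk^{w})$ values, with caching by context.*

By Section 3, one can always take $w=w_T$, and $w=w^*$ for a suitable pseudo tree.

## 7. Relationship with other proofs

### 7.1. Relationship with the original proof

The correctness of $S_T$ and the merging of nodes with equal contexts rest here on the same ideas as in [1]. The difference lies in bounding the contexts. The route in [1] uses four further facts:

1. Each variable forms a clique with its context in the induced graph. This is stated without proof.
2. The least induced width equals the treewidth. This is cited from [9].
3. The bucket tree of an ordering is a pseudo tree of the same induced width. This is asserted in the proof of Proposition 56(1).
4. The least induced width of a chain equals the pathwidth. This is Proposition 56(2), whose proof is by analogy.

Lemma 6 and Proposition 7 replace all four, with complete proofs.

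The fourth statement also needs a correction, because the induced width of a pseudo tree includes the arcs of the tree. A star with three leaves has pathwidth 1. Every chain on its vertices has an arc between two leaves, which creates a triangle and forces $w_T\ge2$. Our proof of Theorem 14(3) does not pass through $w_T$, and it confirms the pathwidth bound with the stated exponent.

### 7.2. Relationship with d-trees and elimination trees

The shortest other route we know assembles the theorem from three separate results. The treewidth bound follows from the translation of tree decompositions into d-trees [7] or separation forests [8]. The pathwidth bound follows from the equality of pathwidth and vertex separation number [10]. The bound for a prescribed pseudo tree follows from the description of fill edges by elimination trees [11]. For a recent comparison of cached pseudo trees with tree decompositions, see [12].

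Condition (ii) is the condition on keys in [7], and Proposition 7(2) is the normalization used in [7,8]. For the treewidth case alone, our argument is therefore a compact form of theirs. The saving over this route is a modest one and concerns the theorem as a whole: one walk toward the root proves the pseudo tree property and all three context bounds.

## 8. Conclusions

The size bounds for AND/OR search graphs reduce to two facts. The subtree below a variable depends only on the values of its context, and the context lies in the variable's cluster in any stepwise decomposition. The three choices of decomposition give the induced width, treewidth and pathwidth bounds. For search trees, Theorem 11 and Proposition 12 place the best coefficient of $\log n$ in the depth bound for treewidth 2 between $5/\log5\approx2.15$ and $3$. We have not determined its exact value.

## Appendix A. Proofs

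### A.1. The main theorem

**Proof of Lemma 6 (clusters contain contexts).** Let $Z\in\chi(U)$, and walk from $U$ toward the root. By (ii), $Z$ stays in the current cluster until the walk reaches the node $Z$. It must reach that node, since the cluster of the root contains only the root.

Now let $Z$ and $Y$ be adjacent, and choose $U$ with $Z,Y\in\chi(U)$. Both lie on the walk from $U$, so they are comparable. If $Z\prec X\preceq Y$, the walk passes $X$ before it reaches $Z$, so $Z\in\chi(X)$. □

**Proof of Proposition 7 (existence).** (1) Let $\chi(X)$ consist of $X$ and its earlier neighbors in the induced graph. Every edge lies in the cluster of its later end, which gives (i).

Throughout the construction in Definition 4, the earlier neighbors of each variable are ancestors of it. This holds at the start, and each added edge joins two ancestors of one variable, which are comparable. The parent of $Y$ is therefore the last of the earlier neighbors of $Y$. The others were joined to it when $Y$ was processed, and $Y$ gains no edges afterwards. This gives (ii).

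(2) Take an optimal tree or path decomposition, prune empty leaves, and root it at a leaf. As long as some cluster is contained in its parent, contract it into the parent. Call a variable of a cluster *new* if the parent lacks it; at the root all variables are new. Each cluster now has a new variable. Each variable is new exactly once, at the top of the subtree of clusters containing it.

Replace each cluster $K$, with new variables $X_1,\dots,X_p$, by the chain $X_1\to\dots\to X_p$, and put
$$\chi(X_i)=K-\{X_{i+1},\dots,X_p\}.$$
The chains of the children of $K$ hang from $X_p$. Since $\chi(X_p)=K$, condition (i) holds. Each node adds only itself to the variables inherited from its parent, which is (ii). The width does not grow, and a path becomes a chain. □

**Proof of Proposition 10 (correctness).** Going down from the root, a solution subtree meets each variable once and chooses one value for it. It is thus determined by a full assignment. An assignment arises in this way exactly when no function in any bucket is $0$ on it. Each function is in exactly one bucket, so these assignments are the solutions, and the arc weights combine to the cost. □

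**Proof of Theorem 14 (main theorem).** In building the subtree below $(X,a)$, the assignment $a$ is used only to evaluate functions in buckets $B(Y)$ with $Y\succeq X$. An ancestor of $X$ in the scope of such a function is adjacent to $Y$, and so belongs to $ctx(X)$. Hence $X$ and $a[ctx(X)]$ determine the weighted subtree, and with it the subproblem.

Redirecting arcs between identical subtrees does not change the unfolding. With Proposition 10, this proves (1).

It also follows that each of the three graphs has at most $k^{|ctx(X)|}$ OR nodes labeled $X$. By Lemma 6 and Proposition 7, $|ctx(X)|\le w$, where $w$ is $w_T$, $w^*$ or $pw^*$ in the respective cases. This proves (2) and (3).

Finally, each variable contributes at most $k^{w+1}$ AND nodes and at most $k^{w+1}$ arcs into them. Each arc of $T$ contributes at most $k^{w+1}$ arcs out of AND nodes. □

### A.2. The remaining results

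**Proof of Theorem 11 (size of search trees).** A variable at depth $i$ labels at most $k^i$ OR nodes. The $l$ paths from the root to the leaves cover $T$, so the total is at most $l(1+k+\dots+k^m)\le2lk^m$.

For the depth we use the halving argument of [3]. Fix a stepwise decomposition $(T,\chi)$ of width at most $w^*$. We show by induction that the subgraph induced by any nonempty $W\subseteq V$ has a pseudo tree of depth at most $(w^*+1)\log|W|$. This is clear if $|W|=1$.

Otherwise let $X$ be a deepest node with $|W\cap T_X|>|W|/2$. Let $P=W\cap\chi(X)$, or let $P$ consist of any one variable of $W$ if that set is empty. Split $W-P$ into its part outside $T_X$ and its parts in the sets $T_Y$, for the children $Y$ of $X$. Each part has at most $|W|/2$ variables.

An edge between two parts would join a variable of $T_X$ to an ancestor of $X$. By Lemma 6 that ancestor would be in $P$, so there is no such edge. Arrange $P$ as a chain, and hang from its last node the pseudo trees that induction gives for the nonempty parts. The depth is at most $(w^*+1)+(w^*+1)\log(|W|/2)$, as required. □

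**Proof of Proposition 12 (the coefficient $w^*$ is too small).** For a graph $Q$, let $h(Q)$ be the least number of levels of a rooted forest on its vertices in which adjacent vertices are comparable. Every pseudo tree of $Q$ has depth at least $h(Q)-1$, and $h$ does not increase on passing to subgraphs. If $Q$ is connected, such a forest is a tree. We use two facts, the second a variant of the separator formula of [13].

(a) *If $Q$ is connected and contains two disjoint copies of $J$, then $h(Q)\ge h(J)+1$.* Indeed, the root of an optimal tree misses one copy.

(b) *If $Q$ is connected, chordal and not complete, then $h(Q)\ge|S|+h(Q-S)$ for some $S$ that consists of a cut vertex or of the two ends of an edge.* An optimal tree is not a chain, since two nonadjacent vertices can share the last level. Its path from the root to the first branching node, inclusive, separates $Q$. This path therefore contains an inclusion-minimal separating set, and in a chordal graph every such set is a clique [14]. Let $S$ be that set if it has one vertex, and two of its vertices otherwise. Removing $S$ shortens every branch by $|S|$.

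A *2-tree* is grown from an edge by repeatedly adding a vertex adjacent to both ends of an existing edge. We use the standard facts that a 2-tree with at least three vertices is chordal, has treewidth 2, has no cut vertex, and can be grown from any of its edges.

Let $H$ be such a 2-tree, with an edge $uv$, and put $t=h(H)$. To *attach* $H$ to an edge $yz$ is to add a fresh copy of $H$ and the edges $yu,zu,zv$. Start from the nine-vertex 2-tree with triangles
$$a_1a_2a_3,\quad a_1a_2p,\quad a_2ps,\quad psq,\quad b_2qs,\quad b_1b_2q,\quad b_1b_2b_3 .$$
Attach $H$ to $a_1a_3$, $a_2a_3$, $b_1b_3$, $b_2b_3$ and $pq$. The result is a 2-tree $\widehat H$. Let $A$ be the subgraph induced by $a_1,a_2,a_3$ and their two copies of $H$, and define $A'$ likewise from $b_1,b_2,b_3$. Let $A^+$ be induced by $A$, $p$ and the fifth copy. We apply (b) three times.

*First, $h(A)\ge t+2$.* Since $A$ is a 2-tree, $S$ is an edge. It misses one of the two copies.

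*Second, $h(A^+)\ge t+3$.* This graph consists of two 2-trees joined by a bridge at $p$, so it is chordal. If $S$ is a cut vertex, it is an end of the bridge, and $A$ survives its removal. If $S$ is an edge, then by (a) it suffices to find two intact copies of $H$ in one component of $A^+-S$.

- If $S$ misses $a_3$ and both copies in $A$, those copies are linked through $a_3$.
- Otherwise, for some $i\in\{1,2\}$, the set $S$ lies within $\{a_i,a_3\}$ and the copy attached to $a_ia_3$. The other copy in $A$ is then linked to the fifth through $a_{3-i}$ and $p$.

*Third, $h(\widehat H)\ge t+5$.* Again $S$ is an edge, and we need $h(\widehat H-S)\ge t+3$.

- If $S$ misses $A$, $A'$ and $s$, then $A$ and $A'$ are linked through $s$, and (a) applies.
- Otherwise $S\subseteq A\cup\{p,s\}$ or $S\subseteq A'\cup\{q,s\}$. In either case a subgraph isomorphic to $A^+$ survives.

Let $H_0$ be a triangle and $H_{j+1}=\widehat{H_j}$. Then $h(H_j)\ge5j+3$. The numbers of vertices satisfy $n_{j+1}=5n_j+9$, so $n_j=(21\cdot5^j-9)/4<6\cdot5^j$. □

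**Proof of Proposition 15 (tightness).** Put a $k\times k$ table on each edge of $G$, fill the tables with primes, using no prime twice, and let $\otimes$ be multiplication. No entry is $0$, so all pairs $(X,a)$ occur in $S_T$.

Each $Z\in ctx(X)$ shares a table with some $Y\succeq X$, and that table is in $B(Y)$. Factoring the weight of any solution subtree starting at $(X,a)$ therefore reveals $a[ctx(X)]$. So $X$ has $k^{|ctx(X)|}$ different subproblems.

The clusters $\{X\}\cup ctx(X)$ form a tree decomposition on $T$. Indeed, an edge lies in the cluster of its deeper end. Also, each $Z\in ctx(Y)$ lies in the cluster of the parent of $Y$, so all clusters containing $Z$ are connected to the node $Z$. Hence some context has size at least $w^*$, and at least $pw^*$ if $T$ is a chain. □

**Proof of Corollary 16 (complexity).** Give an AND node the product of the values of its children. Give an OR node the sum, over its arcs, of the arc weight times the value of the child. Empty products are $1$ and empty sums are $0$. By distributivity and induction from the leaves, the value of a node is the sum of the weights of the solution subtrees starting at it. By Proposition 10, the root has value $\bigoplus_xc(x)$.

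If $X$ has $d_X$ children in $T$, expanding an OR node labeled $X$ takes $O(k(1+|B(X)|+d_X))$ steps. These quantities sum over $X$ to $O(k(n+r))$. Without caching, each variable is expanded at most $k^m$ times and only the current path is stored. By the proof of Theorem 14, the value of $(X,a)$ depends only on $X$ and $a[ctx(X)]$. With caching, each variable is therefore expanded at most $k^w$ times and stores at most $k^w$ values. □
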